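# The Planning Spectrum — Once, Often, Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

A path quantifier is a finite or infinite word over $\{\mathcal A,\mathcal E\}$. It schedules the turns of a hostile and a friendly player who together build a branch of a countable leafless tree. Pistore and Vardi proved that every path quantifier is equivalent to one of eight, and determined the implications among these eight.

We give a simpler proof of their theorem, for all finite and infinite quantifiers and under the original semantics. We do not rewrite quantifiers or compare them in pairs. From a win in one game we extract a single strategy, which wins every game that lets the friendly player start if she needs to and move often enough: once, infinitely often, or forever. The eight classes and all the implications follow together. The same strategy gives the translation into CTL\*, with one existentially quantified proposition, on which planning for these goals is based.

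## 1. Introduction

When actions have uncertain effects, a plan has a tree of executions. A goal written in Linear Temporal Logic (LTL) describes a single execution, so one must also say how much of the tree has to meet it. For reachability goals, the usual answers are strong, weak, and strong cyclic planning (Cimatti, Pistore, Roveri, & Traverso, 2003).

Pistore and Vardi (2007) give an answer for arbitrary LTL formulas $\varphi$. Their goals have the form $\alpha.\varphi$, where the word $\alpha$ says in which order two players control the effects of actions. Player E tries to satisfy $\varphi$, and player A tries to violate it. There are uncountably many such words, but their main theorem says that each is equivalent to one of
$$\mathcal A,\quad \mathcal E,\quad \mathcal{AE},\quad \mathcal{EA},\quad \mathcal{AEA},\quad \mathcal{EAE},\quad (\mathcal{AE})^\omega,\quad (\mathcal{EA})^\omega .$$
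Berwanger, Grädel, and Kreutzer (2003) independently obtained the same eight games. Both arguments reduce long patterns of turns to canonical ones, and then compare the canonical ones with each other.

In this paper we replace both steps by one construction. Suppose that both players move in $\alpha$ and that E wins. We build a rule for extending paths, called a *guide*, that is sure to win if E applies it often enough. Depending on $\alpha$, this means once, infinitely often, or without interruption from some point on. The guide can then be used in any game that gives E these turns, and that lets her start if $\alpha$ does. The proof consists of one lemma that builds the guide and one that uses it. It relies on no earlier result.

Section 2 recalls the definitions. Section 3 proves the classification and its strictness. Section 4 derives the translation used for planning. Section 5 compares the proof with earlier ones and identifies the ideas it borrows.

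## 2. Preliminaries

We use the definitions of Pistore and Vardi (2007), identifying a finite path from the root with its last node.

### 2.1 Trees and Temporal Logics

A *tree* is a nonempty prefix-closed set $T\subseteq\mathbb N^*$ in which every node has children, numbered consecutively from $0$. In particular, $T$ is countable, and $x0\in T$ whenever $x\in T$. The root is $\epsilon$, and $|x|$ is the depth of $x$. We write $y\succeq x$, and call $y$ an *extension* of $x$, if $x$ is a prefix of $y$; equality is allowed. A *branch* is the set of nodes of an infinite path from the root.

Nodes are labelled with sets of atomic propositions. We use LTL, with its operators $\mathrm X$ (next), $\mathrm F$ (eventually), and $\mathrm G$ (always), and in Section 4 also CTL\* (Emerson, 1990).

### 2.2 Path Quantifiers

A *path quantifier* is a nonempty, finite or infinite word $\alpha$ over $\{\mathcal A,\mathcal E\}$.

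**Definition 1 (game).** Let $W$ be a set of branches of $T$. The game $\alpha$ starts at the root. For each letter of $\alpha$ in turn, the corresponding player, A (he) or E (she), moves from the current node to an extension of it. A player who stays at the current node *passes*.

- If $\alpha$ is finite, the player who moves last also chooses a branch through the final node. This branch is the *outcome*. E *wins* $\alpha$ if she can make her choices so that the outcome is always in $W$.
- If $\alpha$ is infinite, every branch that contains all the nodes played is an *outcome*. E *wins* $\alpha$ if there is a *strategy* $\xi:T\to T$, with $\xi(x)\succeq x$, such that all outcomes are in $W$ when she always moves from $x$ to $\xi(x)$.

We write $T\models\alpha.\varphi$ if E wins $\alpha$ when $W$ is the set of branches that satisfy $\varphi$.

The first clause unfolds Definition 13 of Pistore and Vardi, since choosing an extension and then a branch through it amounts to choosing a branch. The second is their Definition 16. Every play has an outcome. If an infinite play stays at a node $y$ forever, then every branch through $y$ is an outcome. Note that a strategy sees only the current node, and not the number of turns already played.

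**Definition 2 (implication).** We write $\alpha\rightsquigarrow\beta$ if $T\models\alpha.\varphi$ implies $T\models\beta.\varphi$ for all labelled trees $T$ and all LTL formulas $\varphi$. Two quantifiers are *equivalent* if each implies the other.

## 3. A Classification of Path Quantifiers

We show that only five properties of a quantifier matter: whether E moves first, at least once, infinitely often, almost always, and always.

**Definition 3 (signature).** Let $\hat\alpha=\alpha$ if $\alpha$ is infinite. Otherwise, let $\hat\alpha$ be $\alpha$ with its last letter repeated forever. Let the proposition $e$ hold at the positions of $\hat\alpha$ that carry $\mathcal E$. The *signature* $\mathrm{sig}(\alpha)$ consists of those formulas among
$$e,\qquad \mathrm F e,\qquad \mathrm{GF}e,\qquad \mathrm{FG}e,\qquad \mathrm G e$$
that $\hat\alpha$ satisfies.

We call $\alpha$ *mixed* if it contains both letters. Its *frequency* is then $\mathrm F$ if $\hat\alpha$ has finitely many $\mathcal E$, it is $\mathrm{FG}$ if $\hat\alpha$ has finitely many $\mathcal A$, and it is $\mathrm{GF}$ otherwise. If the frequency is $\theta$, then $\theta e\in\mathrm{sig}(\alpha)$.

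### 3.1 Finite and Infinite Games

Fix a tree $T$ and an arbitrary set $W$ of its branches.

**Definition 4 (guide).** Let $r$ be a node, and let $\eta$ map each $x\succeq r$ to a proper extension of $x$. For $\theta\in\{\mathrm F,\mathrm{GF},\mathrm{FG}\}$, we call $\eta$ a *$\theta$-guide from $r$* if $W$ contains every branch $b$ such that:

- for $\theta=\mathrm F$: $\eta(x)\in b$ for some $x\succeq r$;
- for $\theta=\mathrm{GF}$: $\eta(x)\in b$ for infinitely many $x\succeq r$;
- for $\theta=\mathrm{FG}$: $\eta(x),\eta^2(x),\ldots\in b$ for some $x\succeq r$.

**Example 1.** Suppose that a tower of blocks can always be built or kept standing, but can also be knocked down. Consider the rule "advance to a later moment at which the tower stands". One application achieves $\mathrm F\,\mathit{tower}$, and infinitely many achieve $\mathrm{GF}\,\mathit{tower}$. If the rule always picks the earliest such moment, uninterrupted application achieves $\mathrm{FG}\,\mathit{tower}$.

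The first lemma turns a win into a guide.

**Lemma 1.** *Suppose that E wins a mixed quantifier $\alpha$ of frequency $\theta$. Then there is a $\theta$-guide from some node $r$, with $r=\epsilon$ if $\alpha$ starts with $\mathcal A$.*

**Proof.** Fix a winning way of playing for E, and let $r$ be the node at which A gets his first turn. From there he can move to any $x\succeq r$.

- **Case $\theta=\mathrm F$.** Given $x\succeq r$, let A move to $x$ and pass in all his later turns. Since E has finitely many turns, the play comes to rest at some $y\succeq x$. Every branch through $y$ is a possible outcome (if $\alpha$ is finite, it is A who chooses the branch), and so lies in $W$. Put $\eta(x)=y0$.

- **Case $\theta=\mathrm{GF}$.** Here $\alpha$ is infinite, so E uses a strategy $\xi$. Put
$$\eta(x)=\xi^{|x|}(x)\,0 .$$
Let $b$ be a branch for which $S=\{x\succeq r:\eta(x)\in b\}$ is infinite. Then $S\subseteq b$, and $S$ has nodes of arbitrarily large depth. Player A can keep the play on $b$, as follows. His first turn is at $r\in b$. Suppose that he has a turn at $z\in b$, and that E has $n\ge0$ turns before his next one. He moves to some $x\in S$ with $|x|\ge\max(|z|,n)$. Her replies $\xi(x),\ldots,\xi^n(x)$ are prefixes of $\eta(x)$, so they lie on $b$. Thus $b$ is an outcome, and $b\in W$.

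- **Case $\theta=\mathrm{FG}$.** Every $x\succeq r$ lies on a branch in $W$, because E wins the plays in which A moves to $x$. Choose one such branch for each $x$, and list the chosen branches as $b_0,b_1,\ldots$. Let $\eta(x)$ be the child of $x$ on the first listed branch $b_i$ through $x$. Every branch through $\eta(x)$ contains $x$, so $b_i$ is also the first listed branch through $\eta(x)$. Hence the unique branch through $\eta(x),\eta^2(x),\ldots$ is $b_i$, which is in $W$. $\Box$

The second lemma turns a guide into a win, in any game that offers enough turns.

**Lemma 2.** *Let $\eta$ be a $\theta$-guide from $r$, and let $\beta$ be a path quantifier with $\theta e\in\mathrm{sig}(\beta)$. If $r=\epsilon$ or $\beta$ starts with $\mathcal E$, then E wins $\beta$.*

**Proof.** If $r\ne\epsilon$, extend $\eta$ to a strategy on $T$ with $\eta(\epsilon)=\eta(r)$. Let E always play $\eta$. If she has to choose the final branch, she does so by continuing to apply $\eta$ forever.

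After the first turn, the play remains among the extensions of $r$. For each $\mathcal E$ in $\hat\beta$, she therefore advances strictly to a node $\eta(x)$ with $x\succeq r$. Since $\hat\beta$ satisfies $\theta e$, this happens at least once if $\theta=\mathrm F$, infinitely often if $\theta=\mathrm{GF}$, and without interruption from some point on if $\theta=\mathrm{FG}$. By Definition 4, every outcome is in $W$. $\Box$

We can now prove the main theorem. Its second part is Theorem 9 of Pistore and Vardi.

**Theorem 3.** *Let $\alpha$ and $\beta$ be finite or infinite path quantifiers. If $\mathrm{sig}(\alpha)\subseteq\mathrm{sig}(\beta)$, then $\alpha\rightsquigarrow\beta$.*

*Consequently, every path quantifier is equivalent to one of the eight below, every finite quantifier is equivalent to one of the six finite ones, and each arrow is an implication:*
$$
\begin{array}{ccccccccc}
\mathcal A&\to&\mathcal{AEA}&\to&(\mathcal{AE})^\omega&\to&\mathcal{AE}\\
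&&\downarrow&&\downarrow&&\downarrow\\
&&\mathcal{EA}&\to&(\mathcal{EA})^\omega&\to&\mathcal{EAE}&\to&\mathcal E
\end{array}
$$

**Proof.** Suppose that E wins $\alpha$. If $\alpha$ is mixed, she wins $\beta$ by Lemmas 1 and 2. If $\alpha$ has no $\mathcal E$, then every branch is in $W$, so she wins every game. If $\alpha$ has no $\mathcal A$, then neither has $\beta$. In that case she wins $\beta$ by walking along a fixed branch of the nonempty set $W$.

It remains to list the signatures. Quantifiers without $\mathcal E$ have the empty signature, and those without $\mathcal A$ have the full one. The signature of a mixed quantifier is determined by its frequency and its first letter:

| frequency | $\mathrm F$ | $\mathrm{GF}$ | $\mathrm{FG}$ |
|---|---|---|---|
| signature, apart from $e$ | $\{\mathrm Fe\}$ | $\{\mathrm Fe,\mathrm{GF}e\}$ | $\{\mathrm Fe,\mathrm{GF}e,\mathrm{FG}e\}$ |
| representative without $e$ | $\mathcal{AEA}$ | $(\mathcal{AE})^\omega$ | $\mathcal{AE}$ |
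| representative with $e$ | $\mathcal{EA}$ | $(\mathcal{EA})^\omega$ | $\mathcal{EAE}$ |

So there are $2+2\cdot3=8$ signatures, and each arrow is an inclusion between two of them. No finite quantifier has frequency $\mathrm{GF}$. $\Box$

### 3.2 Strictness of the Implications

The signature can be recovered from the games on a single tree. The tree and the five tests are those of Pistore and Vardi (2007, Section 4.3), up to notation.

**Proposition 4.** *If $\alpha\rightsquigarrow\beta$, then $\mathrm{sig}(\alpha)\subseteq\mathrm{sig}(\beta)$. Hence the eight quantifiers are pairwise inequivalent, and the arrows of Theorem 3 generate all implications among them.*

**Proof.** Let $T=\{0,1\}^*$, with $e$ true exactly at the nodes ending in $0$. Let $\psi$ be one of the five formulas of Definition 3. It suffices to show that $T\models\alpha.\mathrm X\psi$ if and only if $\psi\in\mathrm{sig}(\alpha)$.

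Let E always move from $x$ to $x0$, and continue in this way if she chooses the final branch. If $\mathcal E$ occurs in $\hat\alpha$ first, at least once, infinitely often, almost always, or always, then so does $e$ on the outcome with its root removed. This proves "if".

Symmetrically, by always moving from $x$ to $x1$, player A enforces below the root each of the five formulas with $\neg e$ in place of $e$ that $\hat\alpha$ satisfies. One of these five formulas is equivalent to $\neg\psi$. This proves "only if". $\Box$

## 4. A Translation for Planning

The planning algorithm of Pistore and Vardi rests on a translation of $\alpha.\varphi$ into CTL\* over trees marked with a fresh proposition $w$ (their Theorem 10). They prove it by a second analysis of the games. Here a translation follows from the two lemmas, because a guide supplies the marking. Quantifiers that are not mixed translate to $\mathrm A\varphi$ or $\mathrm E\varphi$.

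**Theorem 5.** *Let $\alpha$ be mixed, of frequency $\theta$. Then $T\models\alpha.\varphi$ if and only if some marking of $T$ with $w$ satisfies*
$$
\begin{aligned}
\mathrm{AG}\,\mathrm E\,\theta w\ \wedge\ \mathrm A(\theta w\to\varphi)&\qquad\text{if $\alpha$ starts with $\mathcal A$,}\\
\mathrm{EF}\,\mathrm{AG}\,\mathrm E\,\theta w\ \wedge\ \mathrm A(\theta w\to\varphi)&\qquad\text{if $\alpha$ starts with $\mathcal E$.}
\end{aligned}
$$

**Proof.** Suppose that $T\models\alpha.\varphi$. Take $r$ and $\eta$ from the proof of Lemma 1, and mark the nodes $\eta(x)$ for $x\succeq r$. Recall that $\eta(x)$ is a child of $x$ when $\theta=\mathrm{FG}$. From any $x\succeq r$, the path through $\eta(x),\eta^2(x),\ldots$ satisfies $\theta w$, which gives the first conjunct. A branch that satisfies $\theta w$ meets the corresponding condition of Definition 4, which gives the second.

Conversely, take such a marking and a node $r$ that satisfies $\mathrm{AG}\,\mathrm E\,\theta w$, with $r=\epsilon$ if $\alpha$ starts with $\mathcal A$.

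- If $\theta$ is $\mathrm F$ or $\mathrm{GF}$, let $\eta(x)$ be a marked extension of $x0$. A node has finitely many prefixes, so $\eta$ is finite-to-one. By the second conjunct, $\eta$ is a $\theta$-guide from $r$.
- If $\theta=\mathrm{FG}$, every $x\succeq r$ lies on a branch that satisfies $\mathrm{FG}w$, and hence $\varphi$. This is all that the third case of Lemma 1 needs to build a guide.

In both cases, Lemma 2 with $\beta=\alpha$ gives $T\models\alpha.\varphi$. $\Box$

These formulas have size $|\varphi|+O(1)$, so the rest of their algorithm applies unchanged. It builds a tree automaton for the formula (Emerson & Jutla, 1988), lets the automaton guess the marking, and tests its product with the planning domain for emptiness. We add nothing to that part or to its complexity analysis.

## 5. Related Works and Concluding Remarks

We have shown that implication between path quantifiers is inclusion between their signatures. The classification into eight is due to the authors cited below. The contribution of this paper is its proof through signatures and one transferable strategy.

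Pistore and Vardi (2007) reach the classification through five lemmas and an intermediate theorem. They prove rewriting rules for finite words and iterate them to a normal form (Lemma 3 and Theorem 4). They then relate finite words to eventually constant ones (Lemma 5), compress the blocks of the remaining infinite words (Lemmas 6 and 7), and prove further rules to obtain the arrows (Lemma 8). None of these steps is needed above. Every equivalence and every arrow between mixed quantifiers comes from the same two lemmas.

Berwanger et al. (2003) study the eight games as path games; see also the survey by Grädel (2008). As we recall that treatment, it merges consecutive moves of a player at the outset, shortens the finite alternations by a simulation, and justifies the arrows by further transfers of strategies. Merging moves is immediate when strategies may consult the history of the play. Under Definition 1 it needs an argument, because blocks of turns may have unbounded lengths and a strategy cannot tell which block it is in. Our proof covers this case without a separate reduction, a separate verification of the arrows, or a conversion between kinds of strategies.

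Several ingredients are borrowed.

- The frequencies $\mathrm F$, $\mathrm{GF}$, and $\mathrm{FG}$ occur in the markings that Pistore and Vardi attach to the canonical quantifiers after classifying them. Guides are modelled on those markings. Our observation is that they can be built directly from an arbitrary quantifier, which makes the preceding classification unnecessary.
- Their Lemma 7 iterates a strategy a number of times that depends on the depth and on the block lengths. Brihaye and Menet (2013, Proposition 5.3) use a similar depth-indexed composition. In Lemma 1 the exponent $|x|$ serves for all quantifiers, since A can wait for a sufficiently deep node.
- Choosing the first branch in a fixed list is a standard way to make choices coherent. Pistore and Vardi assume such a coherent choice in the proof of their Theorem 10.

The infinite alternations are Banach–Mazur games (Oxtoby, 1957). Strategies for these games that depend only on the current position were studied by Galvin and Telgársky (1986). The collapse of finite alternations is a form of Kuratowski's (1922) identities for closure and interior. The proof above uses none of this theory. It also uses no property of LTL, so Theorem 3 remains true for arbitrary sets of winning branches.
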